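# Half as Long Again: Greedy Table Allocation at Small Tables Without Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrett et al. seat the members of a citizens' assembly greedily: each session receives the partition into tables that adds the most valuable meetings. Their guarantee of $1-1/e$ holds for any coverage problem and makes no use of the fact that tables cover pairs of people. We ask what this structure is worth. We study the objective used by practitioners, the number of pairs that meet, and its variants that count each pair up to $r$ times. For $n$ participants at equal tables of size $o(\log n)$ without quotas, we show that greedy scheduling with 50% more sessions attains a $1-o(1)$ fraction of the optimum, however ties are broken. No smaller constant works for all fixed table sizes. In the same setting, the worst-case approximation ratio lies asymptotically between $\sqrt3-1\approx0.732$ and $3/4$. These guarantees tolerate a vanishing optimality gap in each session. For algorithms with such a gap, both assumptions matter: with tables of size $\omega(\log n)$, or with quotas on a single attribute, the ratio can fall back to $1-1/e$.

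## 1 Introduction

How long does it take until nearly everyone in an assembly has met nearly everyone else, if the organizer never plans more than one session ahead?

Suppose that $n$ participants sit at tables of size $s$. Each of them meets $s-1$ others per session, so a full round robin takes at least $R=(n-1)/(s-1)$ sessions. Combinatorial designs come close to this bound, but they fix the whole schedule in advance. Barrett, Gal, Gölz, Hong, and Procaccia [3] instead build the schedule greedily, calling an integer programming solver once per session. By the classical analysis of Nemhauser et al. [10], their algorithm is a $(1-1/e)$-approximation. The same analysis needs $R\ln(1/\varepsilon)$ sessions to bring together all but an $\varepsilon$ fraction of the pairs, and of the order of $R\ln n$ sessions to bring together all of them.

Barrett et al. expect their schedules to be much better than this analysis can certify. There is a structural reason to agree. The classical bound is tight only if no partition is ever much better than a random one. But the pairs that have not yet met form a graph, and a dense graph contains complete bipartite subgraphs, which make good tables. The difficulty is that these tables may compete for the same people, and that earlier greedy choices determine which graph remains.

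**Our approach and results.** We consider equal-sized tables and the objectives $\hat f^r$, which count the first $r$ meetings of each pair. The case $r=1$ is the practitioners' objective. We measure the length $t$ of a schedule in units of $rR$ sessions. For instances without quotas and with $s=o(\log n)$, our main theorem shows that every greedy schedule collects at least a

$$(1-o(1))\cdot\min\{1,\ \sqrt{1+2t}-1\}$$

fraction of the $r\binom n2$ available points (Theorem 4.2). The classical analysis gives $1-e^{-t}$. In this setting, we obtain three consequences.

- Greedy scheduling collects almost all points by length $3/2$. For fixed $s$ it can need length $3/2-1/s$, so $3/2$ is the best constant that holds for all table sizes.
- Its approximation ratio is at least $\sqrt3-1-o(1)$. No constant above $3/4$ holds for all table sizes. We do not close the gap between these two numbers.
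- For fixed $s$ and $r=1$, the exact greedy algorithm lets every single pair meet within $(5/2+o(1))R$ sessions.

The first two guarantees allow the solver to stop at a vanishing optimality gap. For such algorithms, logarithmic table size is the threshold: if $s=\omega(\log n)$ and the number of tables grows, the curve $1-e^{-t}$ is attained (Theorem 5.2). It is also approached at large constant table sizes under exactly proportional quotas on one attribute (Theorem 5.3).

The proof combines two inequalities. An exchange argument shows that, if two people still need to meet, then the time they have wasted is at most the number of people whom both have finished meeting. A Turán-type inequality shows that, if such pairs have many finished partners in common, then a good partition exists. In this way, past waste limits future waste.

**Related work.** The closest result is due to Schmand, Schröder, and Vargas Koch [14]. They show that greedy scheduling for the social golfer problem always produces $\lfloor n/(s(s-1))\rfloor$ sessions without a repeated meeting, and that this is tight. Their result describes the first $1/s$ fraction of a round robin. Continuing it with the classical analysis gives a ratio that tends to $1-1/e$ as $s$ grows. We analyze what happens after repeats begin. Barrett, Verpoort, and Gal [4] compare a heuristic for table allocation with counting bounds experimentally. For coverings whose blocks need not form partitions, Gordon et al. [6] show that a greedy algorithm with *random* order is asymptotically optimal at fixed block size. Our guarantees hold for adversarial choices.

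Other explanations of why greedy algorithms beat $1-1/e$ assume sharpness of the objective [12] or a random set system [1]. Barman et al. [2] beat $1-1/e$ for certain saturation functions, but with a different algorithm.

Our techniques come from extremal graph theory. McGuinness proved that repeatedly deleting maximal cliques from an $n$-vertex graph takes at most $n^2/4$ steps [8], and he also studied the deletion of maximum cliques [9]. Our count of common partners is in the spirit of that work. In our setting, however, tables need not be cliques, and a table in an optimal partition need not be good on its own. We handle this with dual prices and a form of the symmetrization of Zykov [15] and Erdős [5]. We pass between fractional and actual schedules using the regularity lemma [7] and a theorem of Nikiforov [11].

## 2 Model

**Table allocation.** We follow [3], with tables of equal size. There are $n=ks$ agents and $k\ge2$ tables of size $s\ge2$. A *quota* bounds, from below and above, how many agents with a given feature sit at each table. A *partition* splits the agents into $k$ tables that satisfy all quotas, and a *schedule* $Z$ is a sequence of $T$ partitions, one per session. There are no quotas until Section 5.

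Each session contains $M=k\binom s2$ meetings, so $R=(n-1)/(s-1)$ satisfies $RM=\binom n2$. If agents $x,x'$ meet $m_{x,x'}$ times, then for an integer $r\geq1$,
$$\hat f^r(Z)=\sum_{\{x,x'\}}\min\{m_{x,x'},r\}.$$
The *length* of $Z$ is $t=T/(rR)$, and its *coverage* is $g=\hat f^r(Z)/\big(r\binom n2\big)$. Every schedule satisfies $g\le\min\{t,1\}$.

**Greedy schedules.** A pair is *open* while it has met fewer than $r$ times. A meeting is *useful* if its pair is open when the session begins. A schedule is *$\eta$-greedy* if each session has at least $1-\eta$ times the largest number of useful meetings that any partition would have at that point. The exact greedy algorithm corresponds to $\eta=0$, and $\eta>0$ models a solver that is stopped early.

## 3 A Fractional View of Greedy Scheduling

We first work with large clusters of interchangeable agents. Let $V$ be a finite set of clusters with a positive probability measure $\nu$. Expectations over clusters $u,v,w$ refer to independent draws from $\nu$. Let $G$ be a graph on $V$ without loops, and write $u\sim v$ for adjacency. Edges represent pairs of clusters whose meetings are still useful.

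A *pattern* is a tuple $Q\in V^s$ that assigns a cluster to each seat of a table. Its value $\operatorname{val}_G(Q)$ is the fraction of seat pairs $i<j$ with $Q_i\sim Q_j$. A *fractional partition* $\pi$ is a distribution over patterns that is invariant under permuting seats and in which each $Q_i$ has law $\nu$. Its value $\operatorname{val}_G(\pi)$ is the expected value of its pattern. Let $\lambda(G)$ be the largest value of a fractional partition.

For a fractional partition, define
$$a(u)=\Pr[Q_2\not\sim u\mid Q_1=u],\qquad b(u,v)=\Pr[Q_2\sim u,\ Q_2\not\sim v\mid Q_1=u].$$
Thus $a(u)$ is the rate at which $u$ wastes meetings, and $b(u,v)$ is the rate at which $u$ usefully meets partners that are no longer useful to $v$. In a near-optimal partition, the second rate pays for the first, with an error that does not depend on $s$.

**Lemma 3.1.** *Let $\operatorname{val}_G(\pi)=\lambda(G)-\xi$. There is a function $e:V\to\mathbb R_{\ge0}$ with $\mathbb E_u\,e(u)\le4\sqrt\xi$ such that every edge $uv$ of $G$ satisfies*
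$$a(u)+a(v)\le b(u,v)+b(v,u)+e(u)+e(v).$$

*Proof.* Write $\lambda=\lambda(G)$. By linear programming duality, there are prices $y:V\to\mathbb R$ with $\mathbb E_u\,y(u)=\lambda$ such that every pattern has nonnegative *slack*
$$\sigma(Q)=\frac1s\sum_i y(Q_i)-\operatorname{val}_G(Q).$$
For $Q$ drawn from $\pi$, we have $\mathbb E\,\sigma(Q)=\xi$.

*Cloning.* For a seat $i$, let $S_i=\{j:Q_j\not\sim Q_i\}$, which contains $i$, and let $\deg_i=s-|S_i|$. Overwrite all seats in $S_i$ with $Q_i$. The total price changes by $\sum_{j\in S_i}(y(Q_i)-y(Q_j))$. The number of adjacent seat pairs changes by at least $\sum_{j\in S_i}(\deg_i-\deg_j)$. Both expressions sum to zero over $i$, because $j\in S_i$ exactly when $i\in S_j$. Let $Q^*$ be the result of this operation for seat 1. Since $\pi$ is symmetric,
$$\mathbb E\,\sigma(Q^*)\le\xi,\qquad \mathbb E\operatorname{val}_G(Q^*)\le\lambda .$$

*Replacing.* Let $D(v)$ be the fraction of the seats $2,\dots,s$ of $Q^*$ that are adjacent to $v$. Then $\mathbb E\,D(Q_1)=\lambda-\xi$. Set
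$$X=\max_{v\in V}\big(2D(v)-y(v)\big)-\big(2D(Q_1)-y(Q_1)\big)\ge0 .$$
We bound $\mathbb E X$ in two ways. First, putting the maximizing $v$ on seat 1 of $Q^*$ lowers the slack by $X/s$. Hence $\mathbb EX\le s\xi$.

Second, overwrite each seat of $Q^*$ with a fixed cluster $v$, independently with probability $\theta\in(0,1]$. The expected slack is nonnegative, so
$$(1-\theta)\big(\operatorname{val}_G(Q^*)+\sigma(Q^*)\big)+\theta y(v)\ \ge\ (1-\theta)^2\operatorname{val}_G(Q^*)+2\theta(1-\theta)\big(1-\tfrac1s\big)D(v).$$
It follows that $2D(v)-y(v)\le \operatorname{val}_G(Q^*)+\sigma(Q^*)/\theta+2\theta+2/s$ for all $v$, and therefore
$$\mathbb EX\le2\xi+\xi/\theta+2\theta+2/s .$$
Use the first bound if $s\sqrt\xi\le1$, and the second with $\theta=\sqrt\xi$ otherwise. In both cases, $\mathbb EX\le7\sqrt\xi$.

*Cancelling prices.* Let $e(u)=\frac12\mathbb E[X\mid Q_1=u]$, and let $uv$ be an edge. Given $Q_1=u$, the cloned seats are adjacent to $v$ but not to $u$, and all other seats are adjacent to $u$. Thus $\mathbb E[D(v)-D(u)\mid Q_1=u]=a(u)-b(u,v)$, and
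$$a(u)-b(u,v)\le\tfrac12\big(y(v)-y(u)\big)+e(u).$$
Adding the same inequality with $u$ and $v$ exchanged proves the lemma. □

Next, we construct good fractional partitions. A *weighting* of $G$ is a symmetric function $A:V^2\to[0,1]$ that vanishes on all nonadjacent pairs. Later, it will record how many useful meetings remain. Define
$$d(u)=\mathbb E_wA(u,w),\qquad \mu(u,v)=1-\mathbb E_w\big[(1-A(u,w))(1-A(v,w))\big].$$
If $A$ is the adjacency matrix, then $\mu(u,v)$ is the measure of the union of the two neighborhoods. In general,
$$\mu(u,v)=d(u)+\mathbb E_w\big[A(v,w)(1-A(u,w))\big].\tag{1}$$
Fractions with numerator zero are read as zero.

**Lemma 3.2.** *Every weighting $A$ of $G$ satisfies $\lambda(G)\ge\mathbb E_{u,v}\big[A(u,v)/\mu(u,v)\big]$.*

*Proof.* Let $\beta(v)=\mathbb E_u[A(u,v)/\mu(u,v)]$, which is at most 1 because $\mu(u,v)\ge d(v)$. Draw a host $v$ from $\nu$ and fill the seats independently. A seat receives $u\neq v$ with probability $\nu(u)A(u,v)/\mu(u,v)$, and it receives $v$ with probability $1-\beta(v)$. Since $A/\mu$ is symmetric, each seat has law $\nu$, as in a Metropolis chain. So this is a fractional partition.

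Given $v$, two seats are nonadjacent with probability at most
$$(1-\beta(v))^2+\mathbb E_{u,w}\frac{A(u,v)A(w,v)(1-A(u,w))}{\mu(u,v)\,\mu(w,v)} .$$
The numerator is symmetric in $u$ and $w$. By the AM–GM inequality, replacing the denominator with $\mu(u,v)^2$ can only increase the expectation. By (1), the expectation then becomes
$$\mathbb E_u\frac{A(u,v)\big(\mu(u,v)-d(u)\big)}{\mu(u,v)^2}=\beta(v)-\mathbb E_u\frac{d(u)A(u,v)}{\mu(u,v)^2}.$$
By Cauchy–Schwarz, $d(u)\,\mathbb E_v[A(u,v)/\mu(u,v)^2]\ge\beta(u)^2$. Averaging over $v$, two seats are nonadjacent with probability at most $\mathbb E[(1-\beta)^2+\beta-\beta^2]=1-\mathbb E\beta$. □

We now combine the two lemmas along a schedule. Let $H_1\supseteq\dots\supseteq H_m\supseteq G$ be graphs on $V$. Let $\pi_1,\dots,\pi_m$ be fractional partitions, each used for a duration $\Delta$, and let $\xi_i=\lambda(H_i)-\operatorname{val}_{H_i}(\pi_i)$. The *load* on a pair of clusters is
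$$F(u,w)=\sum_{i:\,uw\in H_i}\Delta\,\frac{\Pr_{\pi_i}[Q_1=u,\,Q_2=w]}{\nu(u)\nu(w)} .$$

**Lemma 3.3.** *Let $t=m\Delta\le2$, let $A$ be a weighting of $G$, and let $\rho=\mathbb E_{u,v}A(u,v)$. Suppose that $F\le1-A+J$ for a function $J\ge0$ on $V^2$, and that $\mathbb EJ+\sum_i\Delta\xi_i\le\zeta\le1$. Then*
$$\rho^2\le\lambda(G)\,\rho\,(3-2t-2\rho)+16\sqrt\zeta .$$

*Proof.* Let $a_i,b_i,e_i$ be given by Lemma 3.1 for $H_i$ and $\pi_i$, and write $J(u)=\mathbb E_wJ(u,w)$. The total waste of $u$ satisfies
$$\sum_i\Delta a_i(u)=t-\mathbb E_wF(u,w)\ge t-1+d(u)-J(u).\tag{2}$$

Fix an edge $uv$ of $G$. Let $W(u,v)$ be the set of clusters $w$ such that some $H_i$ contains $uw$ but not $vw$. For these clusters $A(v,w)=0$, so
$$\sum_i\Delta b_i(u,v)\le\sum_{w\in W(u,v)}\nu(w)F(u,w)\le\sum_{w\in W(u,v)}\nu(w)(1-A(u,w))(1-A(v,w))+J(u).$$
The sets $W(u,v)$ and $W(v,u)$ are disjoint, since the graphs are nested. Hence
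$$\sum_i\Delta\big(b_i(u,v)+b_i(v,u)\big)\le1-\mu(u,v)+J(u)+J(v).\tag{3}$$

The edge $uv$ belongs to every $H_i$. Summing Lemma 3.1 over $i$ and inserting (2) and (3) gives
$$\mu(u,v)\le3-2t-d(u)-d(v)+c(u)+c(v),\qquad\text{where } c(u)=2J(u)+\sum_i\Delta e_i(u).$$
By Cauchy–Schwarz, $\mathbb Ec\le2\zeta+4\sqrt{2\zeta}\le8\sqrt\zeta$. Multiply by $A(u,v)$, average over $u$ and $v$, and use $\mathbb E[d^2]\ge\rho^2$. This yields
$$\mathbb E[A\mu]\le\rho(3-2t-2\rho)+16\sqrt\zeta .$$
Finally, $\rho^2\le\mathbb E[A/\mu]\cdot\mathbb E[A\mu]\le\lambda(G)\,\mathbb E[A\mu]$ by Lemma 3.2, and $\lambda(G)\le1$. □

## 4 Guarantees for Small Tables

To apply these lemmas, we must turn fractional partitions into actual ones. This is the step that needs small tables. An *equipartition* splits the agents into clusters $(V_u)_{u\in V}$ whose sizes differ by at most one, and we set $\nu(u)=|V_u|/n$. Appendix A recalls the definition of a regular pair and gives the full proofs of the next two statements.

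**Lemma 4.1.** *For every $\delta\in(0,1/2)$ there is a $\gamma>0$, and then for every $K_0$ there is an $\eta>0$, such that the following holds whenever $s\le\eta\ln n$. Let $U$ be a graph on the agents, and fix an equipartition into at most $K_0$ clusters. Let $G$ be a graph on the clusters whose edges are $\gamma$-regular pairs of density at least $\delta$ in $U$. Then some partition has at least $(\lambda(G)-3\delta)M$ of its meetings in $U$.*

**Theorem 4.2.** *For every $\varepsilon>0$ there is an $\eta>0$ with the following property. In every instance without quotas and with $s\le\eta\ln n$, and for every $r\ge1$, every $\eta$-greedy schedule of length $t$ has coverage at least $(1-\varepsilon)\,\Gamma(t)$, where*
$$\Gamma(t)=\min\{1,\ \sqrt{1+2t}-1\}.$$

*Proof sketch.* We cut the schedule into short phases and choose one equipartition that is regular for the graph of open pairs after every phase. By Lemma 4.1, the sessions induce fractional partitions that are nearly optimal on average. Up to small errors, Lemma 3.3 applies with $\rho=1-g$, and coverage grows at rate at least $\lambda(G)$. While $g<1$, this gives $g'\cdot(1-2t+2g)\ge1-g$. The curve $t=g+g^2/2$ solves the corresponding equation and acts as a barrier. □

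**Corollary 4.3.** *Consider $o(1)$-greedy schedules for instances without quotas and with $s=o(\log n)$. Uniformly in $r$ and $T$:*

1. *such a schedule with $T$ sessions is a $(\sqrt3-1-o(1))$-approximation for $\hat f^r$; and*
2. *such a schedule with $\lceil3T/2\rceil$ sessions attains a $1-o(1)$ fraction of the optimum for $T$ sessions. At length $3/2$, its coverage is $1-o(1)$.*

*Proof.* The function $\Gamma$ is concave and nondecreasing, with $\Gamma(0)=0$, $\Gamma(1)=\sqrt3-1$, and $\Gamma(3/2)=1$. Hence $\Gamma(t)\ge(\sqrt3-1)\min\{t,1\}$ and $\Gamma(3t/2)\ge\min\{t,1\}$. □

For the exact algorithm, the last few pairs cost at most one more round robin.

**Corollary 4.4.** *Fix $s$ and let $r=1$. Without quotas, the exact greedy algorithm lets all pairs meet within $(5/2+o(1))R$ sessions as $n\to\infty$.*

*Proof.* Fix $0<\beta<1/s$. For large $n$, at most $\beta^2n^2$ pairs are open after $\lceil3R/2\rceil$ sessions. Call a later session *quiet* if it has at most $\beta n$ useful meetings. All but at most $\beta n$ later sessions are quiet.

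Call an agent *idle* in a session if it has no useful meeting there. In a quiet session, all but at most $2\beta n$ agents are idle. Some table is entirely idle, since $\beta n<k$. By swapping seats, we can gather any $s$ or fewer agents at that table, and we lose only useful meetings that involve the gathered agents.

An agent with at least $2\beta n+s$ open partners could be gathered with $s-1$ idle ones. By optimality, that agent already has $s-1$ useful meetings. So after $\lceil R\rceil$ quiet sessions, every agent has fewer than $2\beta n+s$ open partners. Likewise, the two agents of an open pair are never both idle in a quiet session. Thus no open pair survives $\lceil4\beta n+2s\rceil$ further quiet sessions. The total is at most $\frac52R+5\beta n+O(s)$. Since $n\le sR$ and $\beta$ is arbitrary, the claim follows. □

The constant $3/2$ cannot be improved. Like the examples in [14], ours rests on a theorem of Ray-Chaudhuri and Wilson [13]: for fixed $s$ and all sufficiently large $v\equiv s\pmod{s(s-1)}$, there is a schedule for $v$ agents in which each pair meets exactly once.

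**Proposition 4.5.** *Fix $s$ and $r$. For infinitely many $n$, the instance without quotas has a schedule of length at most 1 with coverage $1-o(1)$, and it has a run of the exact greedy algorithm whose coverage at every length $t\ge1/2$ is at most*
$$\frac12+\frac{s}{2(s-1)}\Big(t-\frac12\Big).$$
*This bound equals $\frac34+\frac1{4(s-1)}$ at $t=1$ and reaches 1 only at $t=\frac32-\frac1s$.*

*Proof.* Let $n=2v$ with $v$ as above. Split the agents into two halves, and run the design $r$ times within each half. All these meetings are useful, so this is a greedy schedule, and its length is less than $1/2$. Afterwards only pairs across the halves are open. Hence at most $s^2/4$ of the $\binom s2$ meetings at any table are useful, which gives the bound. For the good schedule, leave $s$ agents at one table and run the design for $n-s$ agents $r$ times. □

## 5 Large Tables and Quotas

We now show that Theorem 4.2 needs both small tables and the absence of quotas. Throughout this section, $r=1$.

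In a *one-of-each instance*, a single attribute divides the agents into $s$ classes of $k$ agents, and each table must contain exactly one agent from each class. A set of $s$ agents is *admissible* if it satisfies the quotas, and a pair is *eligible* if it lies in an admissible set.

When $k\ge s$ is a prime power, such an instance has a standard *line schedule*. Name the agents $(i,x)$, where $i$ ranges over $s$ elements of $\mathbb F_k$ and $x\in\mathbb F_k$. Session $a\in\mathbb F_k$ consists of the tables $\{(i,ai+b)\}_i$ for $b\in\mathbb F_k$. In these $k$ sessions, every eligible pair meets exactly once.

The next lemma, proved in Appendix B, says that random sessions leave no large table that is noticeably better than average.

**Lemma 5.1.** *Fix an integer $C\ge1$, and let $k\to\infty$ and $s/\ln k\to\infty$. In an instance without quotas or a one-of-each instance, draw $Ck$ partitions independently and uniformly. With probability $1-o(1)$, the following hold uniformly in $j$:*

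1. *after $j\le Ck$ sessions, an $e^{-j/k}+o(1)$ fraction of the eligible pairs is open;*
2. *for $j<Ck$, an $e^{-j/k}+o(1)$ fraction of the meetings in session $j+1$ is useful; and*
3. *after $j\le Ck$ sessions, at most an $e^{-j/k}+o(1)$ fraction of the pairs in any admissible set is open.*

**Theorem 5.2.** *Consider instances without quotas in which $k\to\infty$ and $s/\ln n\to\infty$. For each fixed $t>0$, there are $o(1)$-greedy schedules of length $t+o(1)$ with coverage $1-e^{-t}+o(1)$. If moreover $k\ge s$ is a prime power, there are $o(1)$-greedy schedules with $k$ sessions and approximation ratio $1-1/e+o(1)$.*

*Proof.* The random schedule is $o(1)$-greedy by parts 2 and 3 of Lemma 5.1. Part 1 gives its coverage, since $R/k\to1$. For the last claim, divide the agents into $s$ equal classes arbitrarily. The line schedule then has coverage $k/R=1-o(1)$. □

**Theorem 5.3.** *For all $\eta,\varepsilon>0$ and every integer $C\ge1$, there is a table size $s$ and there are one-of-each instances with arbitrarily large $n$ that have the following property. All eligible pairs can meet within $k$ sessions, but some $\eta$-greedy schedule leaves at least an $e^{-c}-\varepsilon$ fraction of them open after $ck$ sessions, for each $c=1,\dots,C$.*

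*Proof.* Let $s$ be a large prime. Lemma 5.1 provides a *base schedule* for the one-of-each instance with $s$ tables. Replace each agent by $q$ copies, where $q$ is any power of $s$. The new instance has $k=sq$ tables, so its line schedule lets all eligible pairs meet.

Replace each base session by a block of $q$ sessions, running a line schedule on the copies of each base table. A meeting in this block is useful exactly when the underlying base pair was open. So each session in the block has the same fraction of useful meetings as the base session. Every admissible set projects to an admissible base set, whose open fraction at the start of the block is at least as large. By parts 2 and 3 of Lemma 5.1, the new schedule is $\eta$-greedy if $s$ is large enough. After each block, its fraction of open eligible pairs equals that of the base schedule, so part 1 completes the proof. □

## 6 Discussion

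At small tables without quotas, planning one session at a time costs at most half a round robin before almost all pairs have met. This holds whatever secondary criterion the organizer uses to choose among near-optimal partitions. The result is asymptotic. Because of the regularity lemma, it gives no numerical guarantee for an assembly of a hundred people.

Three questions remain open. First, is the asymptotic approximation ratio exactly $3/4$? Second, the examples in Section 5 use the solver's optimality gap, and we do not know whether the exact greedy algorithm can be as slow. Third, our exchange argument treats each meeting as either useful or wasted. Extending it to graded weights would address the harmonic and geometric objectives recommended in [3].

## References

[1] Balkanski, E.; Chatzitheodorou, J.; and Sentenac, F. 2026. On the Average-Case Performance of Greedy for Maximum Coverage. arXiv:2604.24884.

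[2] Barman, S.; Fawzi, O.; and Fermé, P. 2021. Tight Approximation Guarantees for Concave Coverage Problems. In *STACS*, 9:1–9:17.

[3] Barrett, J.; Gal, K.; Gölz, P.; Hong, R. M.; and Procaccia, A. D. 2023. Now We're Talking: Better Deliberation Groups through Submodular Optimization. In *AAAI*, 5490–5498.

[4] Barrett, J.; Verpoort, P. C.; and Gal, K. 2024. A New Heuristic Algorithm for Balanced Deliberation Groups. arXiv:2410.21451.

[5] Erdős, P. 1970. On the Graph Theorem of Turán. *Matematikai Lapok*, 21: 249–251.

[6] Gordon, D. M.; Kuperberg, G.; Patashnik, O.; and Spencer, J. H. 1996. Asymptotically Optimal Covering Designs. *Journal of Combinatorial Theory, Series A*, 75(2): 270–280.

[7] Komlós, J.; and Simonovits, M. 1996. Szemerédi's Regularity Lemma and Its Applications in Graph Theory. In *Combinatorics, Paul Erdős Is Eighty*, vol. 2, 295–352.

[8] McGuinness, S. 1994. The Greedy Clique Decomposition of a Graph. *Journal of Graph Theory*, 18(4): 427–430.

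[9] McGuinness, S. 1994. Greedy Maximum-Clique Decompositions. *Combinatorica*, 14: 335–343.

[10] Nemhauser, G. L.; Wolsey, L. A.; and Fisher, M. L. 1978. An Analysis of Approximations for Maximizing Submodular Set Functions – I. *Mathematical Programming*, 14: 265–294.

[11] Nikiforov, V. 2008. Graphs with Many $r$-Cliques Have Large Complete $r$-Partite Subgraphs. *Bulletin of the London Mathematical Society*, 40(1): 23–25.

[12] Pokutta, S.; Singh, M.; and Torrico, A. 2020. On the Unreasonable Effectiveness of the Greedy Algorithm: Greedy Adapts to Sharpness. In *ICML*, 7772–7782.

[13] Ray-Chaudhuri, D. K.; and Wilson, R. M. 1973. The Existence of Resolvable Block Designs. In *A Survey of Combinatorial Theory*, 361–375.

[14] Schmand, D.; Schröder, M.; and Vargas Koch, L. 2022. A Greedy Algorithm for the Social Golfer and the Oberwolfach Problem. *European Journal of Operational Research*, 300(1): 310–319.

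[15] Zykov, A. A. 1949. On Some Properties of Linear Complexes. *Matematicheskii Sbornik*, 24(66): 163–188.

# Appendix

## A Deferred Proofs for Small Tables

### A.1 Tools

A pair of disjoint vertex sets $(X,Y)$ is *$\gamma$-regular* if the edge density between any $X'\subseteq X$ and $Y'\subseteq Y$ with $|X'|\ge\gamma|X|$ and $|Y'|\ge\gamma|Y|$ is within $\gamma$ of the density between $X$ and $Y$. We use three known results.

**Regularity lemma for several graphs** (see [7]). For all $\gamma>0$ and $m$ there is a $K_0$ with the following property. For any $m$ graphs on the same $n\ge K_0$ vertices, there is an equipartition into $K$ clusters, with $1/\gamma\le K\le K_0$, in which all but at most $\gamma K^2$ pairs of clusters are $\gamma$-regular in every graph.

**Counting lemma** (see [7]). For all $q$ and $\delta>0$ there are $\gamma,c_0>0$ with the following property. Let $X_1,\dots,X_q$ be disjoint sets, each contained in a cluster and making up at least a $\delta/(2q)$ fraction of it. Then at least $c_0\prod_i|X_i|$ tuples in $X_1\times\dots\times X_q$ have an edge between coordinates $i$ and $j$ whenever the corresponding clusters form a $\gamma$-regular pair of density at least $\delta$.

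**Nikiforov's theorem** [11]. Let $q\ge2$ and $c^q\ln n\ge1$. An $n$-vertex graph with at least $cn^q$ cliques of size $q$ contains a complete $q$-partite subgraph with $q-1$ parts of size $\lfloor c^q\ln n\rfloor$ and one part larger than $n^{1-c^{q-1}}$.

Since $2\le s\le\eta\ln n$, choosing $\eta$ small makes $n$ and $k$ as large as we wish. We use this without further comment.

### A.2 Proof of Lemma 4.1

Let $q=\min\{s,\lceil1/\delta\rceil\}$. Choose $\gamma$ so that the counting lemma holds for every $q\le\lceil1/\delta\rceil$. Divide the $s$ seats into $q$ blocks whose sizes differ by at most one. At most a $\delta$ fraction of the seat pairs lies within a block.

Let $\pi$ be an optimal fractional partition for $G$, and let $\pi'$ be the law of $(Q_1,\dots,Q_q)$. For each $P\in V^q$, we fill $\lfloor(1-\delta)k\pi'(P)\rfloor$ tables so that

- block $i$ consists of agents from cluster $P_i$, and
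- blocks $i$ and $j$ are completely joined in $U$ whenever $P_i\sim P_j$.

Every coordinate of $\pi'$ has law $\nu$. So these tables together need at most a $1-\delta$ fraction of each cluster.

We fill the tables one at a time. For a table of type $P$, choose disjoint sets $X_i\subseteq V_{P_i}$ of unseated agents with $|X_i|\ge\delta|V_{P_i}|/(2q)$. Form a $q$-partite graph on these sets by using the edges of $U$ between $X_i$ and $X_j$ if $P_i\sim P_j$, and all possible edges otherwise. Add the other agents as isolated vertices. By the counting lemma, this graph has at least $cn^q$ cliques of size $q$, where $c>0$ depends only on $\delta$ and $K_0$.

For small $\eta$, Nikiforov's theorem gives a complete $q$-partite subgraph whose parts have size at least $s$. Every transversal of its parts is a clique and so meets each $X_i$ once. Hence each part lies inside its own $X_i$, and we can fill the blocks from these parts.

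Seat the remaining agents arbitrarily. Two given blocks come from adjacent clusters with $\pi'$-probability $\lambda(G)$. The number of meetings in $U$ is therefore at least
$$\big((1-\delta)^2\lambda(G)-K_0^q/k\big)M\ge(\lambda(G)-3\delta)M.\qquad\square$$

### A.3 Proof of Theorem 4.2

**Step 1: Reduction to an additive bound.** We may assume $\varepsilon<1$. When coverage is $g$, at least a $1-g$ fraction of the pairs is open, so a random partition has at least $(1-g)M$ useful meetings in expectation. A schedule with $t\le\varepsilon/2$ and $\eta\le\varepsilon/2$ thus has coverage at least $(1-\varepsilon)t\ge(1-\varepsilon)\Gamma(t)$. For $t\ge\varepsilon/2$ we have $\Gamma(t)\ge\varepsilon/3$. For $t>2$ we may pass to a prefix whose length lies in $[3/2,2]$.

It therefore suffices to show that, for every small $\delta>0$, there is an $\eta$ such that schedules of length $t\le2$ satisfy
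$$g\ge\Gamma(t)-O(\delta^{1/6}).\tag{4}$$
All implied constants in this proof are absolute.

**Step 2: Phases and clusters.** Give each session the duration $\Delta=(s-1)/(rn)$, which is at most $\delta$ for small $\eta$. Group the sessions into phases of $\lceil\delta/\Delta\rceil$ sessions each, and discard an incomplete last phase. There are $L\le2/\delta$ phases, each of duration $h\in[\delta,2\delta]$. For $0\le\ell\le L$, let $t_\ell=\ell h$, and let $U_\ell$ be the graph of open pairs after phase $\ell$.

Take $\gamma\le\delta/10$ small enough for Lemma 4.1, and apply the regularity lemma to $U_0,\dots,U_L$. The resulting $K_0$ depends only on $\delta$. Choose $\eta\le\delta$ small enough for Lemma 4.1 with this $K_0$.

Call $(u,w)\in V^2$ *bad* if $u=w$ or if the pair is irregular in some $U_\ell$. Since $\nu(u)\le2/K$, the bad pairs have measure at most $2/K+8\gamma\le\delta$. Let $G_\ell$ consist of the pairs that are not bad and have density at least $\delta$ in $U_\ell$. Then $G_0\supseteq\dots\supseteq G_L$. Write $\lambda_\ell=\lambda(G_\ell)$.

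Let $\phi_\ell(u,w)$ be the average of $\min\{m_{x,x'},r\}/r$ over $(x,x')\in V_u\times V_w$ after phase $\ell$, where $m_{x,x}=0$. Let $g_\ell=\mathbb E\phi_\ell$. Then $t_\ell$ and $g_\ell$ are $1-1/n$ times the length and the coverage after phase $\ell$.

Define a weighting $A_\ell$ that equals $1-\phi_\ell$ on the edges of $G_\ell$, and let $\rho_\ell=\mathbb EA_\ell$. A pair outside $G_\ell$ is bad or has $1-\phi_\ell<\delta$. Hence
$$1-g_\ell-2\delta\le\rho_\ell\le1-g_\ell.\tag{5}$$

**Step 3: The sessions are nearly optimal.** Let session $i$ belong to phase $\ell$, and set $H_i=G_{\ell-1}$. Listing the clusters of the agents at a random table, in random order, gives a fractional partition $\pi_i$. Among the $M$ meetings of this session, let

- $\alpha_i$ be the fraction that is useful,
- $o_i$ be the fraction that is useful and does not lie on an edge of $H_i$, and
- $z_i$ be the fraction that is not useful but lies on an edge of $H_i$.

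All pairs in $U_\ell$ are open during session $i$. By Lemma 4.1 and $\eta\le\delta$,
$$\alpha_i\ge\lambda_\ell-4\delta.\tag{6}$$
Since $\operatorname{val}_{H_i}(\pi_i)=\alpha_i-o_i+z_i$, the gap $\xi_i=\lambda_{\ell-1}-\operatorname{val}_{H_i}(\pi_i)\ge0$ satisfies
$$\xi_i+z_i\le\lambda_{\ell-1}-\lambda_\ell+4\delta+o_i .$$

By the choice of $\Delta$, the quantity $\Delta\Pr_{\pi_i}[Q_1=u,Q_2=w]/(\nu(u)\nu(w))$ equals the number of ordered pairs in $V_u\times V_w$ that meet in session $i$, divided by $r|V_u||V_w|$. The useful part of this quantity is exactly the increase of $\phi(u,w)$. Once a pair that is not bad lies outside $G_{\ell-1}$, its value of $\phi$ can grow by at most $\delta$. Adding the bad pairs gives $\sum_i\Delta o_i\le2\delta$. The differences $\lambda_{\ell-1}-\lambda_\ell$ telescope, so
$$\sum_i\Delta(\xi_i+z_i)\le h+8\delta+2\delta\le12\delta .$$

Apply Lemma 3.3 to the sessions of the first $\ell\geq1$ phases, with $G=G_\ell$ and $A=A_\ell$. Let $J$ be the part of the load that comes from meetings that are not useful. Then $F\le\phi_\ell+J\le1-A_\ell+J$, and $\mathbb EJ$ is the sum of $\Delta z_i$ over these sessions. We may thus take $\zeta=12\delta$ and obtain
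$$\rho_\ell^2\le\lambda_\ell\rho_\ell(3-2t_\ell-2\rho_\ell)+O(\sqrt\delta).\tag{7}$$

**Step 4: The barrier.** Let $\kappa=\delta^{1/6}$. If $g_L\ge1-\kappa$, then (4) holds. Otherwise $1-g_\ell>\kappa$ and $\rho_\ell\ge\kappa/2$ for all $\ell$. Dividing (7) by $\rho_\ell$ and using (5) gives
$$1-g_\ell\le\lambda_\ell(1-2t_\ell+2g_\ell)+O(\kappa^2).$$

Let $\Phi_\ell=t_\ell-g_\ell-g_\ell^2/2$, so that $\Phi_0=0$. Suppose that $\Phi_\ell>0$. Then $1-2t_\ell+2g_\ell\le1-g_\ell^2$, and division by $1-g_\ell$ yields
$$\lambda_\ell(1+g_\ell)\ge1-O(\kappa).$$
By (6), $h(\lambda_\ell-4\delta)\le g_\ell-g_{\ell-1}\le h$. Therefore
$$\Phi_\ell-\Phi_{\ell-1}=h-(g_\ell-g_{\ell-1})\Big(1+\frac{g_\ell+g_{\ell-1}}2\Big)\le h-h(\lambda_\ell-4\delta)(1+g_\ell-\delta)\le O(\kappa h).$$
Summing from the last index at which $\Phi$ is nonpositive gives $\Phi_L\le O(\kappa)$. Equivalently, $(1+g_L)^2\ge1+2t_L-O(\kappa)$. Since $g\ge g_L$ and $t_L\ge t-2\delta-2/n$, this proves (4). □

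## B Random Schedules: Proof of Lemma 5.1

**Parts 1 and 2.** In a random partition, every eligible pair meets with the same probability $p$, which is $1/R$ without quotas and $1/k$ in a one-of-each instance. In both cases $pk\to1$. Let $\rho_j$ be the fraction of eligible pairs that is open after $j$ sessions. Given the past, session $j+1$ has $\rho_jM$ useful meetings in expectation.

Swapping two agents changes this number by at most $2s$. Revealing the seats of the agents one at a time therefore gives a martingale with differences at most $2s$. By Azuma's inequality, a deviation above $n^{-1/4}M$ has probability at most $2e^{-\sqrt n/128}$. With probability $1-o(1)$, no session deviates this much. In that case $|\rho_{j+1}-(1-p)\rho_j|\le pn^{-1/4}$ for all $j$, so $|\rho_j-(1-p)^j|\le n^{-1/4}$. Both parts follow.

**Part 3.** Fix a small $\beta>0$ and an admissible set $S$. Let $x_j$ be the fraction of its pairs that is open after $j$ sessions. Put $B=\lceil s/(\beta k)\rceil$. Then $s/B\ge\frac12\min\{\beta k,s\}=\omega(\ln k)$.

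In each session, reveal the tables of the members of $S$ one at a time. Given the past, a member arrives at any given table with probability at most $2/k$. For large $k$, it arrives at a given table that holds fewer than $2B$ members with probability at least $(s-2B)/n\ge(1-\beta)/k$. In a one-of-each instance, both probabilities are exactly $1/k$.

Call an arrival *crowded* if its table already holds at least $B$ members. There are at most $s/B\le\beta k$ such tables, so an arrival is crowded with conditional probability at most $2\beta$. Let $c_j$ count the crowded arrivals in session $j+1$. By the Chernoff bound,
$$\sum_jc_j\le4\beta Cks\tag{8}$$
except with probability $e^{-2\beta Cks/3}$.

For each arrival, let $Y$ be the number of earlier members at its table with whom it forms an open pair, but set $Y=0$ if the table already holds $2B$ or more members. Let $\bar Y$ be the conditional expectation of $Y$ given the past. In session $j+1$, at most $2c_j$ members sit at tables that hold $2B$ or more members. Summing over that session therefore gives
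$$\sum\bar Y\ge\frac{1-\beta}{k}\Big(x_j\binom s2-2sc_j\Big).\tag{9}$$

Let $\theta=\beta/(2B)$. Since $0\le\theta Y\le\beta$, we have $e^{-\theta Y}\le1-(1-\beta)\theta Y$. Hence $\exp\big(\theta\sum((1-\beta)\bar Y-Y)\big)$ is a supermartingale. By Markov's inequality, the sums over any fixed interval of sessions satisfy
$$\sum Y\ge(1-\beta)\sum\bar Y-\beta s^2\tag{10}$$
except with probability $e^{-\beta^2s^2/(2B)}$.

Both failure probabilities are $e^{-\omega(s\ln k)}$. There are at most $\binom ns\le(ek)^s$ sets $S$ and $(Ck)^2$ intervals. So with probability $1-o(1)$, inequalities (8) and (10) hold for all of them.

The sum of the variables $Y$ over an interval is at most the number of pairs in $S$ that first meet during it. Combining (8)–(10), we get for all $j_1<j_2\le Ck$ that
$$x_{j_2}\le x_{j_1}-\frac1k\sum_{j_1\le j<j_2}x_j+O(C\beta).$$
Let $w_j=(1-1/k)^j$. If $x_{j_2}>w_{j_2}$, let $j_1<j_2$ be the last index with $x_{j_1}\le w_{j_1}$, which exists because $x_0=w_0$. Then
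$$x_{j_2}\le w_{j_1}-\frac1k\sum_{j_1<j<j_2}w_j+O(C\beta)\le w_{j_2}+\frac1k+O(C\beta).$$
Since $w_j\le e^{-j/k}$ and $\beta$ was arbitrary, part 3 follows. □
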